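# Learning a Prior for Clients with Growing Datasets: A Doubly Exponential Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

In PAC-Bayesian personalized federated learning, a server learns a prior from the clients' current data, and each client later fits a Gibbs posterior on a larger dataset. The PAC-PFL method of Boroujeni, Krause and Ferrari-Trecate minimizes an upper bound on the resulting risk. We determine how many clients are needed to minimize the risk itself. Suppose that each client holds $m$ samples, later receives $\tilde m$ more, and uses inverse temperature $\beta$. Let $\kappa=\beta^2\tilde m/(m+\tilde m)^2$. Choosing between just two priors, to constant accuracy, requires $\exp(\exp(\Omega(\kappa)))$ clients. With fewer, every valid risk bound is nearly vacuous on some problem whose true risk is close to zero. Conversely, $\exp(\exp(O(1+\kappa)))$ clients suffice for every bounded loss and hypothesis class, provided $m$ and $m/\beta$ are large in terms of $\kappa$. Once $\kappa$ exceeds a constant multiple of $\ln m$, no number of clients suffices.

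## 1 Introduction

*Personalized Federated Learning* (PFL) lets clients with different data distributions learn together while keeping separate models. In its PAC-Bayesian form, a *server* learns a *hyper-posterior*, which is a distribution over priors. Each *client* draws a prior from it and computes a posterior on local data.

A distinctive feature of the PAC-PFL framework (Boroujeni et al., 2025) is that clients keep collecting data after the federated phase. The server is therefore judged by posteriors whose training sets it has only partly observed. PAC-PFL bounds their average risk through the marginal likelihoods of the observed data, and the server minimizes that bound. The additional terms charged for the new data can be made $O(n^{-1/2})$ with $n$ clients.

Minimizing an upper bound need not find the best prior, which leaves three questions. (*q*1) How many clients does a server need to compete with the best candidate prior? (*q*2) Can the server-level bound be replaced by one that is close to the true risk on every problem? (*q*3) Can more clients always make up for the missing samples?

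All three answers depend on the parameter $\kappa=\beta^2\tilde m/(m+\tilde m)^2$, as summarized in Table 1.

**Table 1.** Questions and answers. The upper bounds require $m$ and $m/\beta$ to be large in terms of $\kappa$.

| Question | Answer | Result |
|---|---|---|
| (*q*1) best prior | $\exp(\exp(\Theta(\kappa)))$ clients are necessary and sufficient | Theorem 4.1 |
| (*q*2) tight bound | possible above that number; below it, the worst-case slack is almost $1$ | Corollaries 4.3 and 4.6 |
| (*q*3) unlimited clients | no, if $\kappa\ge C\ln m$ | Theorems 4.1 and 4.2 |

## 2 Related work and novel contributions

**PAC-Bayesian meta-learning and PFL.** Bounds for learned priors were developed by Pentina & Lampert (2014), Amit & Meir (2018) and Rothfuss et al. (2021). Faster rates are due to Riou et al. (2023) and Zakerinia & Lampert (2025). In these works, the datasets used at deployment are not systematically larger than the observed ones. Ding et al. (2021) allow the observed datasets to be larger, and remove the mismatch by subsampling. The closest work is Boroujeni et al. (2025), where the observed datasets are smaller, so subsampling is unavailable. They give a one-sided bound and no lower bound.

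**Evaluating and extrapolating learning algorithms.** Risk can increase with the sample size; see the survey of Viering & Loog (2023). Luo & Barber (2024) prove that black-box evaluation of an algorithm needs many times its training size, in samples from one distribution. Wang & Xu (2027) find the sharp stability exponent for extrapolating the bias curve of ridge regression. Our lower bound concerns a fully known algorithm and allows any use of the raw data of arbitrarily many clients.

**Origins of the techniques.** Classifiers given by independent features were used by Grünwald & Langford (2007) to show that misspecified Bayesian inference can be inconsistent. Our example also draws on the random energy model (Derrida, 1981) and sparse mixture detection (Donoho & Jin, 2004). We use Chebyshev moment matching as in Wu & Yang (2019), and signed representations of exchangeable laws as studied by Janson (2018). Our estimator combines a standard importance sampling bound (Agapiou et al., 2017) with a truncated series in the spirit of Good & Toulmin (1956) and Orlitsky et al. (2016).

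**Novelties.** To our knowledge, no earlier work determines the number of clients needed in this setting or identifies the doubly exponential law. The lower bound rests on a family of client distributions whose observed law extends boundedly to a complex disc, with radius exponential in $\kappa$. The upper bound rests on reducing an arbitrary Gibbs posterior to exponentially many hypotheses, whose future losses can then be extrapolated. It gives a two-sided PAC-Bayesian bound, and an oracle inequality against the true risk.

## 3 Preliminaries and notation

Let $\ell:\mathcal H\times\mathcal Z\to[0,1]$ be a measurable loss. Write $L_{\mathcal D}(h)$ for the mean of $\ell(h,\cdot)$ under a distribution $\mathcal D$, and $\hat L_S(h)$ for its average on a dataset $S$. We write $Q[f]$ for $\int f\,dQ$.

Client $i\in\{1,\dots,n\}$ holds $S_i\sim\mathcal D_i^m$ and later receives $\tilde S_i\sim\mathcal D_i^{\tilde m}$. All datasets are independent given $\mathcal D_1,\dots,\mathcal D_n$. An *environment* is a distribution over data distributions. Throughout,

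$$1\le\tilde m\le m,\qquad N:=m+\tilde m,\qquad 0<\beta\le N,\qquad \gamma:=\beta/N,\qquad \kappa:=\gamma^2\tilde m .$$

**Client-level risk.** Given a prior $P$, a client uses the Gibbs posterior (Catoni, 2007)

$$\mathbb Q(P,S)(dh)\propto e^{-\beta\hat L_S(h)}P(dh).$$

Its expected risk with $k$ samples is $R_k(P,\mathcal D):=\mathbb E_{S\sim\mathcal D^k}\,\mathbb Q(P,S)[L_{\mathcal D}]$.

**Server-level risk.** Following Boroujeni et al. (2025), the true risk of a hyper-posterior $\mathcal Q$ is

$$\mathcal L^S(\mathcal Q):=\frac1n\sum_{i=1}^n\mathbb E_{P\sim\mathcal Q}\,r_i(P),\qquad r_i(P):=\mathbb E_{\tilde S_i}\,\mathbb Q(P,S_i\cup\tilde S_i)[L_{\mathcal D_i}].$$

We write $\mathcal L^S(P)$ when $\mathcal Q$ is a point mass at $P$. Note that $\mathbb E_{S_i}r_i(P)=R_N(P,\mathcal D_i)$.

A *server* is any randomized map from $(S_1,\dots,S_n)$ to a hyper-posterior on the candidate priors. It knows everything except the $\mathcal D_i$ and the $\tilde S_i$. It faces no privacy, communication or computational constraint.

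**Definition 3.1 (Client complexity).** Let $n^*=n^*(m,\tilde m,\beta)$ be the smallest $n$ with the following property. For every loss and every two priors $P_0,P_1$, some server returns a hyper-posterior $\mathcal Q$ on $\{P_0,P_1\}$ whose *excess risk* satisfies

$$\mathbb E\big[\mathcal L^S(\mathcal Q)-\min\{\mathcal L^S(P_0),\mathcal L^S(P_1)\}\big]\le\tfrac14\qquad\text{for all }\mathcal D_1,\dots,\mathcal D_n.$$

Set $n^*=\infty$ if there is no such $n$.

A server that ignores the data and returns the uniform hyper-posterior has excess risk at most $1/2$.

## 4 Theoretical limits of PAC-Bayesian federated learning

We first state the client complexity, and then the two results from which it follows. All proofs are in the Appendix.

**Theorem 4.1.** *There are absolute constants $c,C>0$ such that:*

- *(a) If $\kappa\ge C$, then $n^*\ge\exp(e^{c\kappa})$.*
- *(b) If $\min\{m,1/\gamma\}\ge e^{C(1+\kappa)}$, then $n^*\le\exp(e^{C(1+\kappa)})$.*
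- *(c) If $\kappa\ge C(1+\ln m)$, then $n^*=\infty$.*

Suppose $\beta\le m^{1-\alpha}$ for a fixed $\alpha\in(0,1)$, so that $1/\gamma\ge m^\alpha$. For large $m$ and $n$, the three parts then locate the boundary of learnability at

$$\kappa\asymp\min\{\ln\ln n,\ \ln m\},$$

with constants depending only on $\alpha$. If each dataset doubles, the critical inverse temperature is $\beta\asymp\sqrt{m\min\{\ln\ln n,\ln m\}}$.

The experiments of Boroujeni et al. (2025) use $\beta=N$, for which $\kappa=\tilde m$. At that temperature, $O(\ln\ln n)$ new samples per client defeat every server in the worst case.

**Indistinguishable environments.** The lower bound comes from two environments that look alike before the new samples arrive and have opposite risks afterwards.

**Theorem 4.2.** *For every $\varepsilon\in(0,1/2]$ there are $c_\varepsilon,C_\varepsilon>0$ such that the following holds whenever $\kappa\ge C_\varepsilon$. There exist a finite binary classification problem with zero-one loss, a prior $P$, and environments $\mathcal T_0,\mathcal T_1$ such that:*

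- *(i) $\mathbb E_{\mathcal D\sim\mathcal T_u}R_m(P,\mathcal D)\le\varepsilon$ for both $u=0$ and $u=1$.*
- *(ii) $\mathbb E_{\mathcal D\sim\mathcal T_1}R_N(P,\mathcal D)\le\varepsilon$, while $\mathbb E_{\mathcal D\sim\mathcal T_0}R_N(P,\mathcal D)\ge1-\varepsilon$.*
- *(iii) The laws of a client's $m$ observed samples under $\mathcal T_0$ and $\mathcal T_1$ are within total variation distance $\eta:=\exp(-e^{c_\varepsilon\kappa})$.*

*If also $\kappa\ge C_\varepsilon\ln m$, one can take $\eta=0$.*

The class contains many *decoy* classifiers and, possibly, some slightly better *signal* classifiers. On $m$ samples, lucky decoys outperform the signals and hide them. On $N$ samples, the decoys lose this advantage. The posterior then moves to a signal if signals are present, and to a bad default classifier otherwise.

**Corollary 4.3.** *Under the assumptions of Theorem 4.2, the following hold for every $n$.*

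- *(a) There are a loss and two priors for which every server has excess risk at least $\frac12-2\varepsilon-n\eta$ on some $\mathcal D_1,\dots,\mathcal D_n$.*
- *(b) For the problem and prior of Theorem 4.2, let $\mathcal U(S_1,\dots,S_n)\in[0,1]$ satisfy $\Pr[\mathcal L^S(P)\le\mathcal U]\ge1-\delta$ for all $\mathcal D_1,\dots,\mathcal D_n$. Then, for some $\mathcal D_1,\dots,\mathcal D_n$,*

$$\mathbb E\big[\mathcal U-\mathcal L^S(P)\big]\ge1-2\varepsilon-\delta-n\eta .$$

Part (b) applies to every risk bound, PAC-Bayesian or not, even though the prior is fixed in advance.

*Remark 4.4.* Step 2 in the proof of the server-level bound of Boroujeni et al. (2025) bounds a log moment-generating function with a free parameter $\lambda_2>1$. For a point-mass hyper-prior, that step says that new samples raise the average risk by at most $\lambda_2/(8n)$. Under $\mathcal T_0$, the expected increase is at least $1-2\varepsilon$ for every $n$, so the step fails. It applies Hoeffding's lemma to variables that are not centered. This does not by itself refute their final bound, and we do not use that bound.

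**A two-sided server-level bound.** For the converse, we replace the marginal likelihood by a local statistic that forecasts the future risk.

**Theorem 4.5.** *There is an absolute constant $C$ with the following property. Let $\varepsilon\in(0,1/2]$ and $K:=(e^\kappa/\varepsilon)^C$, and assume $\min\{m,1/\gamma\}\ge K$. For every loss in $[0,1]$, the statistic $T(P,S)$ of Section 5 satisfies*

$$|T(P,S)|\le e^K,\qquad\big|\mathbb E_{S\sim\mathcal D^m}T(P,S)-R_N(P,\mathcal D)\big|\le\varepsilon\qquad\text{for all }P,\mathcal D.$$

**Corollary 4.6.** *Under the assumptions of Theorem 4.5, fix a hyper-prior $\mathcal P$ independent of the data and $\delta\in(0,1)$. Put*

$$\bar T(P):=\frac1n\sum_{i=1}^nT(P,S_i),\qquad\Gamma(\mathcal Q):=\varepsilon+\frac{e^K}{\sqrt n}\Big(KL(\mathcal Q\Vert\mathcal P)+\ln\frac2\delta+2\Big).$$

*With probability at least $1-\delta$, all hyper-posteriors $\mathcal Q$ satisfy*

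$$\big|\mathcal L^S(\mathcal Q)-\mathcal Q[\bar T]\big|\le\Gamma(\mathcal Q).$$

*On the same event, $\hat{\mathcal Q}(dP)\propto\exp(-\sqrt n\,e^{-K}\bar T(P))\,\mathcal P(dP)$ satisfies*

$$\mathcal L^S(\hat{\mathcal Q})\le\inf_{\mathcal Q}\big\{\mathcal L^S(\mathcal Q)+2\Gamma(\mathcal Q)\big\}.$$

The error $\Gamma$ involves neither the size of $\mathcal H$ nor the divergence of a client's posterior from its prior. The stability terms $\Delta_i$ of PAC-PFL reach their trivial value at $\tilde m\asymp1/\gamma$. Our results show that the scale on which new samples become costly is $\tilde m\asymp1/\gamma^2$.

## 5 Federated implementation

Each client computes its statistic locally, and the server needs only the average. The client draws finitely many hypotheses from a pilot posterior, expresses the future posterior by reweighting them, and extrapolates the characteristic function of the log-weights. Set

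$$v:=128(1+\kappa),\quad J:=\Big\lceil\frac{100e^{3v}}{\varepsilon^2}\Big\rceil,\quad s:=\min\Big\{\Big\lfloor\frac m3\Big\rfloor,\Big\lceil\frac{1+\kappa}{\gamma^2}\Big\rceil\Big\},\quad t:=\tilde m+2s+1.$$

Let $\zeta\in\mathbb R^J$ have independent coordinates with density $\frac3{2\pi}(\sin x/x)^4$. Each coordinate has mean zero and variance $3/4$, and its characteristic function vanishes outside $[-4,4]$.

**Algorithm 1: Risk forecast for a client with dataset $S$ and prior $P$**

1. Split $S$ into a block $B$ of size $m-2s-1$, blocks $U,W$ of size $s$, and a test point $z_0$.
2. Draw $h_1,\dots,h_J$ independently from
$$Q_U(dh)\propto\exp\Big(-\gamma\sum_{z\in B}\ell(h,z)-\gamma t\hat L_U(h)\Big)P(dh).$$
3. Define $X:\mathcal Z\to\mathbb R^J$ and $G:\mathbb R^J\to[0,1]$ by
$$X_j(z):=\gamma\big(\hat L_U(h_j)-\ell(h_j,z)\big),\qquad G(x):=\frac{\sum_j\ell(h_j,z_0)e^{x_j}}{\sum_je^{x_j}}.$$
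4. Let $\tilde G(x):=\mathbb E_\zeta\,(G\mathbf 1_{[-J^3,J^3]^J})(x+\zeta/J^3)$. By Fourier inversion, write $\tilde G(x)=\int g(\omega)e^{\mathrm i\langle\omega,x\rangle}d\omega$.
5. For $1\le d\le s$, take $d$ disjoint groups of $\lfloor s/d\rfloor$ points from $W$. Let $\Pi_d(\omega)$ be the product of the $d$ group averages of $e^{\mathrm i\langle\omega,X(z)\rangle}-1$. Let $\Pi_0:=1$.
6. Return the following value, clipped to $[-e^{J^{10}},e^{J^{10}}]$:
$$T_0:=\operatorname{Re}\int g(\omega)\sum_{d=0}^s\binom td\Pi_d(\omega)\,d\omega.$$

The statistic $T(P,S)$ is the expectation of the output over line 2. The algorithm establishes the statistical rate, and we make no claim of computational efficiency.

## 6 Conclusion

The server-level bound of PAC-PFL can be replaced by an accurate estimate of the true risk, but in the worst case this takes a number of clients doubly exponential in $\kappa$. The same cost applies to choosing between two priors.

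Our upper bound does not cover $\beta$ proportional to $m$, where we prove only the lower bounds. We have not matched the constants in the double exponent or optimized the dependence on $\varepsilon$. Finally, the selection lower bound concerns servers that stay within the candidate priors, as every hyper-posterior with finite $KL(\mathcal Q\Vert\mathcal P)$ does.

## 7 Appendix: Proofs and derivations

We use three classical facts.

- **Hoeffding's lemma.** If $Y$ lies in an interval of length $b$, then $\mathbb Ee^{a(Y-\mathbb EY)}\le e^{a^2b^2/8}$ for all real $a$.
- **Change of measure.** For bounded $f$, $Q[f]\le KL(Q\Vert P)+\ln P[e^f]$, with equality when $Q\propto e^fP$.
- **Local limit theorem.** Fix $p\in(0,1)$ and let $b_k(y):=\Pr[\mathrm{Bin}(k,p)-kp=y]$ for $y\in\mathbb Z-kp$. For all large $k$, we have $b_k(y)\le C_p/\sqrt k$ for every $y$, and $b_k(y)\ge c_p/\sqrt k$ for $|y|\le\sqrt k$.

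### 7.1 Proof of Theorem 4.2

In this proof, $c,C>0$ depend only on $\varepsilon$ and may change between lines. We take $\kappa$ large in terms of $\varepsilon$. Since $m\ge\tilde m\ge\kappa$, this also makes $m$ large.

**Step 1. The construction.** Let $p:=\varepsilon/12$ and $\theta:=\gamma/4\le1/4$. For $0\le a\le3/4$, define

$$p_a:=\frac{pe^a}{1-p+pe^a}\in[p,\varepsilon/4],\qquad\phi(a):=\ln(1-p+pe^a)-pa .$$

We have $\phi(0)=\phi'(0)=0$, and $\phi''(a)=p_a(1-p_a)$ is increasing and at least $p/2$. Hence $\phi_1:=\phi(\theta)$ and $\phi_3:=\phi(3\theta)$ satisfy

$$\phi_1\ge p\theta^2/4,\qquad\phi_3=9\int_0^\theta(\theta-a)\phi''(3a)\,da\ge9\phi_1.\tag{1}$$

Set

$$A:=e^{\tilde m\phi_1},\qquad\sigma:=\theta\sqrt N,\qquad H:=\lceil\sigma e^{N\phi_3}\rceil,\qquad q:=e^{N(\phi_1-\phi_3)} .$$

By (1) and $N\ge2\tilde m$, we have $A\ge e^{p\kappa/64}$, $q\le A^{-16}$ and $\sigma^2\ge\kappa/8\ge1$. In particular, $H\le2\sigma e^{N\phi_3}$.

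The features are $x\in\{0,1\}^H$, and the label is always $0$. The classifiers are $h_j(x):=x_j$ for $1\le j\le H$, and the default $h_0:=1$. The prior $P$ gives weight proportional to $1$ to each $h_j$ with $j\ge1$, and to $we^{\beta(1-p)}$ to $h_0$. The constant $w\ge1$ is fixed in Step 2.

For $\lambda\in[0,A]$, the environment $\mathcal E_\lambda$ independently declares each coordinate a *signal* with probability $\lambda q\le1/2$, and a *decoy* otherwise. The resulting data distribution has independent Bernoulli coordinates, with mean $p_\theta$ for signals and $p_{3\theta}$ for decoys.

Consider a sample of size $k\in\{m,N\}$. Let $Y_j$ be the number of errors of $h_j$, minus $kp$. The $Y_j$ are independent under $\mathcal E_\lambda$, and the posterior mass of $h_0$ is

$$\frac{w}{w+\sum_{j=1}^He^{-\beta Y_j/k}}.\tag{2}$$

A coordinate with mean $p_a$ has $\Pr[Y_j=y]=b_k(y)e^{ay-k\phi(a)}$. Since $N/2\le k\le N$, the local limit theorem gives

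$$H\Pr_{\rm decoy}[Y_j=y]\asymp\theta e^{(N-k)\phi_3+3\theta y},\qquad Hq\Pr_{\rm signal}[Y_j=y]\asymp\theta e^{(N-k)\phi_1+\theta y}.\tag{3}$$

Here the upper bounds hold for all $y\in\mathbb Z-kp$, and the lower bounds hold for $|y|\le\sqrt k$. For every real $y_0$, we also have

$$\sum_{y\in\mathbb Z-kp}\theta e^{-\theta|y-y_0|}\le\frac{2\theta}{1-e^{-\theta}}\le4.\tag{4}$$

**Step 2. The risks.** First take $\lambda=0$ and $k=N$, so that $\beta/k=4\theta$. Define $y_0$ by $e^{-4\theta y_0}=w$. By (2), the posterior mass outside $h_0$ is at most $\sum_j\min\{1,e^{-4\theta(Y_j-y_0)}\}$. By (3) and (4), its expectation is at most

$$C\sum_y\theta e^{3\theta y}\min\{1,e^{-4\theta(y-y_0)}\}\le4Ce^{3\theta y_0}=4Cw^{-3/4}.$$

Fix $w=w(\varepsilon)$ so that this is at most $\varepsilon/2$. Since $h_0$ has risk one,

$$\mathbb E_{\mathcal E_0}R_N\ge1-\varepsilon/2.\tag{5}$$

Next let $\Lambda:=\frac14\ln(8w/\varepsilon)$ and $I:=[-(\Lambda+1)/\theta,-\Lambda/\theta]$. This interval contains at least $1/(2\theta)$ points of $\mathbb Z-kp$. It lies in $[-\sqrt m,\sqrt m]$ for large $\kappa$, because $\theta\sqrt m\ge\sqrt\kappa/4$.

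Suppose some $Y_j$ lies in $I$. Since $\beta/k\ge4\theta$, the mass (2) is at most $\varepsilon/8$, so the posterior has risk at most $\varepsilon/8+\varepsilon/4$. By independence, no $Y_j$ lies in $I$ with probability at most $e^{-\mu}$, where $\mu:=\sum_j\Pr[Y_j\in I]$.

For $k=m$, the decoys give $\mu\ge ce^{\tilde m\phi_3}\ge cA^9$ by (3). For $k=N$, the signals give $\mu\ge c\lambda$. Thus, for large $\kappa$,

$$\mathbb E_{\mathcal E_\lambda}R_m\le\frac\varepsilon2\quad(0\le\lambda\le A),\qquad\mathbb E_{\mathcal E_\lambda}R_N\le\frac\varepsilon2\quad(\sqrt A\le\lambda\le A).\tag{6}$$

**Step 3. Extension to complex $\lambda$.** Let $M_\lambda$ be the law under $\mathcal E_\lambda$ of the $m\times H$ matrix of observed features. Its columns are independent. Relative to the law of a decoy column, each has density

$$1+\lambda q(\rho-1),\qquad\rho:=e^{-2\theta Y+m(\phi_3-\phi_1)},$$

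where $Y$ is the column sum minus $mp$. The product of these densities defines a complex measure $M_\lambda$ for every $\lambda\in\mathbb C$, polynomial in $\lambda$. We claim that

$$\|M_\lambda\|_1\le C\qquad\text{whenever }|\lambda|=A^2.\tag{7}$$

Let $f(x):=\min\{x,x^2\}$. Every complex $z$ satisfies $|1+z|\le1+\operatorname{Re}z+2f(|z|)$. For $|z|\le1$ this follows from $\sqrt{1+x}\le1+x/2$, and for $|z|\ge1$ from the triangle inequality.

Apply this to $z=\lambda q(\rho-1)$, with expectations under the decoy law. We have $\mathbb Ez=0$ and $|z|\le A^2q\max\{\rho,1\}$. Therefore

$$\|M_\lambda\|_1=(\mathbb E|1+z|)^H\le\exp\big(2H\,\mathbb Ef(A^2q\rho)+2HA^4q^2\big).$$

For the first term, define $y_1$ by $2\theta y_1=\tilde m(3\phi_1-\phi_3)$, so that $A^2q\rho=e^{-2\theta(Y-y_1)}$. Then (3), (4) and (1) give

$$\begin{aligned}H\,\mathbb Ef(A^2q\rho)&\le Ce^{\tilde m\phi_3}\sum_y\theta e^{3\theta y}\min\{e^{-2\theta(y-y_1)},e^{-4\theta(y-y_1)}\}\\&\le4Ce^{\tilde m\phi_3+3\theta y_1}=4Ce^{\tilde m(9\phi_1-\phi_3)/2}\le4C.\end{aligned}$$

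For the second term, $A^4\le e^{2N\phi_1}$ and (1) give

$$HA^4q^2\le2\sigma e^{N(4\phi_1-\phi_3)}\le2\sigma e^{-5N\phi_1}\le2\sigma e^{-p\sigma^2}\le C.$$

This proves (7). Writing $M_\lambda=\sum_l\lambda^lM^{(l)}$, Cauchy's formula yields

$$\|M^{(l)}\|_1\le CA^{-2l}.\tag{8}$$

**Step 4. Matching exponentially many moments.** Let $d:=\lfloor A^{1/5}\rfloor$, let $\mathrm{Ch}_d$ be the Chebyshev polynomial of degree $d$, and put

$$F(\lambda):=\mathrm{Ch}_d\Big(\frac{A+\sqrt A-2\lambda}{A-\sqrt A}\Big).$$

There are points $\sqrt A=\lambda_0<\dots<\lambda_d=A$ with $F(\lambda_i)=(-1)^i$. By Lagrange interpolation, every polynomial $\psi$ of degree at most $d$ satisfies

$$\psi(0)=\sum_{i=0}^d\alpha_i\psi(\lambda_i),\qquad\alpha_i:=\prod_{l\ne i}\frac{\lambda_l}{\lambda_l-\lambda_i}.$$

The sign of $\alpha_i$ is $(-1)^i$. Taking $\psi=1$ and $\psi=F$ gives

$$\sum_i\alpha_i=1,\qquad\sum_i|\alpha_i|=F(0)=\cosh\big(2d\operatorname{artanh}A^{-1/4}\big).$$

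The last expression tends to $1$ as $A\to\infty$. With $Z:=(1+F(0))/2$, the measures

$$\pi_0:=\frac1Z\Big(\delta_0+\sum_{i\text{ odd}}|\alpha_i|\delta_{\lambda_i}\Big),\qquad\pi_1:=\frac1Z\sum_{i\text{ even}}\alpha_i\delta_{\lambda_i}$$

are therefore probability measures with equal moments up to order $d$. For large $\kappa$, we have $\pi_0(\{0\})\ge1-\varepsilon/4$.

Set $\mathcal T_u:=\int\mathcal E_\lambda\,\pi_u(d\lambda)$. By (5) and (6), claims (i) and (ii) hold with $3\varepsilon/4$ in place of $\varepsilon$. The difference of the observed laws is $D:=\int M_\lambda\,(\pi_1-\pi_0)(d\lambda)$. By (8), for large $\kappa$,

$$\|D\|_1\le C\sum_{l>d}A^lA^{-2l}\le\exp(-A^{1/5})\le\exp(-e^{p\kappa/320}).\tag{9}$$

This proves (iii).

**Step 5. Making the laws equal.** For any points $z_1,\dots,z_m$, inclusion-exclusion gives the polarization identity

$$\frac1{m!}\sum_{\text{permutations }\tau}\delta_{z_{\tau(1)}}\otimes\dots\otimes\delta_{z_{\tau(m)}}=\sum_{\emptyset\ne E\subseteq[m]}\frac{(-1)^{m-|E|}|E|^m}{m!}\Big(\frac1{|E|}\sum_{i\in E}\delta_{z_i}\Big)^{\otimes m}.$$

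The absolute values of the coefficients on the right sum to at most $2^mm^m/m!\le(2e)^m$. The measure $D$ is invariant under permutations of the samples. Integrating the identity against $D$ thus gives

$$D=\int\mathcal D^{\otimes m}\,\nu(d\mathcal D)$$

for a finitely supported signed measure $\nu$ on data distributions, with $\|\nu\|_1\le(2e)^m\|D\|_1$.

Since $D$ has total mass zero, the positive and negative parts $\nu^\pm$ have the same mass $\chi$. If $\kappa\ge C\ln m$, then (9) gives $\chi\le\varepsilon/4$. Replace the environments by

$$\frac{\mathcal T_0+\nu^+}{1+\chi}\qquad\text{and}\qquad\frac{\mathcal T_1+\nu^-}{1+\chi}.$$

Their observed laws are identical, and each expected risk changes by at most $\varepsilon/4$. ∎

### 7.2 Proof of Corollary 4.3

**(a)** Use two copies of the feature space, and let $P_u$ be the prior $P$ acting on copy $u\in\{0,1\}$. In world $u$, each client independently receives a product distribution. Its factor on copy $u$ is drawn from $\mathcal T_1$, and its other factor is drawn independently from $\mathcal T_0$.

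The laws of all observed data in the two worlds are within total variation distance $2n\eta$. Hence $\mathbb E_0\mathcal Q(P_1)+\mathbb E_1\mathcal Q(P_0)\ge1-2n\eta$. Since risks lie in $[0,1]$,

$$\mathcal L^S(\mathcal Q)-\mathcal L^S(P_u)\ge\mathcal Q(P_{1-u})-\big(1-\mathcal L^S(P_{1-u})\big)-\mathcal L^S(P_u).$$

By Theorem 4.2(ii), the right side has mean at least $\mathbb E_u\mathcal Q(P_{1-u})-2\varepsilon$ in world $u$. In one of the worlds, this is at least $\frac12-n\eta-2\varepsilon$. Some realization of $\mathcal D_1,\dots,\mathcal D_n$ attains at least this average.

**(b)** Now let $\mathbb E_u$ refer to clients drawn independently from $\mathcal T_u$. Validity gives $\mathbb E_0\mathcal U\ge\mathbb E_0\mathcal L^S(P)-\delta\ge1-\varepsilon-\delta$. Therefore $\mathbb E_1\mathcal U\ge1-\varepsilon-\delta-n\eta$, while $\mathbb E_1\mathcal L^S(P)\le\varepsilon$. Subtract, and again choose a realization. ∎

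### 7.3 Proof of Theorem 4.5

We use the notation of Section 5. Since $e^\kappa/\varepsilon\ge2$, an absolute $C$ ensures $K\ge3J^{10}$. Then $|T|\le e^K$, and the assumption $\min\{m,1/\gamma\}\ge K$ gives $s\ge J^{10}$.

Either value in the definition of $s$ gives $\tilde m\le5s$, so $s\le t\le8s$. Also $\gamma^2s\le2(1+\kappa)$. Hence

$$\gamma^2t\le\gamma^2t^2/s\le v.\tag{10}$$

We bound the bias by four errors, each at most $\varepsilon/5$.

**Step 1. Reduction to $J$ hypotheses.** Let $V\sim\mathcal D^t$ be an independent sample, used only in the analysis. Define $Q_V$ and $\bar Q$ like $Q_U$, with $\hat L_V$ and $L_{\mathcal D}$ in place of $\hat L_U$. Since $|B|+t=N$, we have $Q_V=\mathbb Q(P,B\cup V)$. Thus $R_N(P,\mathcal D)=\mathbb E\,Q_V[f]$ for $f:=\ell(\cdot,z_0)$.

For $E\in\{U,V\}$, put $\xi_E:=\gamma t(L_{\mathcal D}-\hat L_E)$ and $Z_E:=\bar Q[e^{\xi_E}]$. Then $dQ_E/d\bar Q=e^{\xi_E}/Z_E$. Condition on $B$, which fixes $\bar Q$. Hoeffding's lemma and (10), followed by Jensen's inequality, give

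$$\mathbb Ee^{a\xi_E(h)}\le e^{a^2v/8}\quad(a\in\mathbb R),\qquad\mathbb EZ_E^a\le e^{a^2v/8}\quad(a\notin(0,1)).\tag{11}$$

Let $\rho:=dQ_V/dQ_U$. Independence of $U$ and $V$, Cauchy–Schwarz and (11) yield

$$\mathbb E\,Q_U[\rho^2]=\int\mathbb E\big[e^{2\xi_V(h)}Z_V^{-2}\big]\,\mathbb E\big[e^{-\xi_U(h)}Z_U\big]\,\bar Q(dh)\le e^{2v}e^{v/2}\le e^{3v}.\tag{12}$$

Similarly, for $a\ge1$,

$$\mathbb Ee^{a|\xi_U(h_j)|}\le\sum_\pm\int\mathbb E\big[e^{(1\pm a)\xi_U(h)}Z_U^{-1}\big]\bar Q(dh)\le2e^{((1+a)^2+1)v/4}\le e^{2a^2v}.\tag{13}$$

These bounds are uniform in $B$, so they also hold unconditionally.

Let $Y:=\sum_{z\in V}X(z)$. Then $Y_j=\xi_V(h_j)-\xi_U(h_j)$, so $G(Y)=\sum_j\rho(h_j)f(h_j)/\sum_j\rho(h_j)$. Because $0\le G\le1$,

$$|G(Y)-Q_V[f]|\le\Big|\frac1J\sum_j\rho(h_j)f(h_j)-Q_V[f]\Big|+\Big|\frac1J\sum_j\rho(h_j)-1\Big|.$$

Given $S$ and $V$, both terms are deviations of i.i.d. averages from their means. By (12),

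$$|\mathbb EG(Y)-R_N(P,\mathcal D)|\le2\sqrt{e^{3v}/J}\le\varepsilon/5.\tag{14}$$

**Step 2. Removing high frequencies.** Since $\sum_j|\partial_jG|\le1$, the function $G$ is $1$-Lipschitz in the maximum norm. By (13) and Jensen's inequality, $\mathbb E|\xi_U(h_j)|\le2v$. Since $V$ is independent of $h_j$, (10) gives $\mathbb E|\xi_V(h_j)|\le\sqrt v$.

Thus $\mathbb E\|Y\|_\infty\le3vJ$. Also $\mathbb E\|\zeta\|_\infty\le\sqrt J$. By Markov's inequality,

$$|\mathbb E\tilde G(Y)-\mathbb EG(Y)|\le\frac{\sqrt J}{J^3}+\Pr\big[\|Y+\zeta/J^3\|_\infty>J^3\big]\le\frac{4v}{J^2}\le\frac\varepsilon5.\tag{15}$$

The function $g$ vanishes outside $[-4J^3,4J^3]^J$ and satisfies $|g|\le(J^3/\pi)^J$. With $\Omega:=4J^4$, it follows that

$$\|\omega\|_1\le\Omega\ \text{ on the support of }g,\qquad\int|g|\le(3J^6)^J\le e^\Omega.\tag{16}$$

**Step 3. Extrapolating from $s$ to $t$ samples.** Condition on $\mathcal F:=(B,U,z_0,h_1,\dots,h_J)$. This fixes $X$ and $g$, while $V$ and $W$ remain i.i.d. samples from $\mathcal D$. Put $\chi(\omega):=\mathbb E_{z\sim\mathcal D}e^{\mathrm i\langle\omega,X(z)\rangle}-1$. Then

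$$\mathbb E[\tilde G(Y)\mid\mathcal F]=\int g(\omega)\sum_{d=0}^t\binom td\chi(\omega)^d\,d\omega,\qquad\mathbb E[\Pi_d(\omega)\mid\mathcal F]=\chi(\omega)^d.\tag{17}$$

Let $\Xi:=\max_j|\xi_U(h_j)|$ and $a:=\Omega\Xi+5v\Omega^2$. On the support of $g$, we have $|\langle\omega,X(z)\rangle|\le\gamma\Omega$. Also $t\,\mathbb E_zX_j(z)=-\xi_U(h_j)$. The inequality $|e^{\mathrm ix}-1-\mathrm ix|\le x^2/2$ and (10) therefore give

$$t|\chi(\omega)|\le\Omega\Xi+v\Omega^2\le a.$$

Using $x^d/d!\le e^x$, we obtain $\binom td|\chi|^d\le2^{-d}e^{2a}$. The statistic $T_0$ omits exactly the terms $d>s$ of (17). By (16),

$$\big|\mathbb E[T_0-\tilde G(Y)\mid\mathcal F]\big|\le2^{-s}e^{\Omega+2a}.\tag{18}$$

We next bound the second moment. Each of the $d$ independent factors of $\Pi_d$ averages at least $s/(2d)$ variables of modulus at most $\gamma\Omega$. Its conditional second moment is thus at most $|\chi|^2+2d\gamma^2\Omega^2/s$. By (10) and the inequality $\Omega\sqrt{2dv}\le d/8+4v\Omega^2$,

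$$\binom td\,\mathbb E\big[|\Pi_d|^2\mid\mathcal F\big]^{1/2}\le\frac{(t|\chi|+\Omega\sqrt{2dv})^d}{d!}\le\frac{(a+d/8)^d}{d!}\le4^{-d}e^{4a+d/2}\le2^{-d}e^{4a}.$$

Minkowski's inequality and (16) now give $\mathbb E[T_0^2\mid\mathcal F]\le4e^{2\Omega+8a}$. By (13), $\mathbb Ee^{8\Omega\Xi}\le Je^{128v\Omega^2}$. Hence

$$\mathbb ET_0^2\le4\,\mathbb Ee^{2\Omega+8a}\le4Je^{2\Omega+168v\Omega^2}\le e^{169v\Omega^2}\le e^{J^9},\tag{19}$$

where the last step uses $J\ge e^{3v}\ge2704v$.

**Merging the steps.** By (18), (19) and $s\ge J^{10}$,

$$|\mathbb ET_0-\mathbb E\tilde G(Y)|\le2^{-J^{10}}e^{J^9}\le\varepsilon/5.$$

Clipping changes the mean by at most $e^{-J^{10}}\mathbb ET_0^2\le\varepsilon/5$. Adding (14) and (15) completes the proof. ∎

### 7.4 Proof of Corollary 4.6

For fixed $P$, the variables $r_i(P)-T(P,S_i)$ are independent. Each lies in an interval of length $3e^K$ and has mean at most $\varepsilon$ in absolute value. Let $D(P)$ be their centered average, and let $\tau:=\sqrt n\,e^{-K}$.

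Hoeffding's lemma gives $\mathbb Ee^{\pm\tau D(P)}\le e^2$. By Fubini's theorem and Markov's inequality, with probability at least $1-\delta$, we have $\mathcal P[e^{\pm\tau D}]\le2e^2/\delta$ for both signs. The change of measure inequality then gives the first claim.

By its equality case, $\hat{\mathcal Q}$ minimizes $\mathcal Q[\bar T]+\Gamma(\mathcal Q)$. Hence, for every $\mathcal Q$,

$$\mathcal L^S(\hat{\mathcal Q})\le\hat{\mathcal Q}[\bar T]+\Gamma(\hat{\mathcal Q})\le\mathcal Q[\bar T]+\Gamma(\mathcal Q)\le\mathcal L^S(\mathcal Q)+2\Gamma(\mathcal Q).\qquad∎$$

### 7.5 Proof of Theorem 4.1

Take $\varepsilon=1/16$. By Corollary 4.3(a), every server has worst-case excess risk above $1/4$ whenever $n\eta<1/8$. After adjusting constants, the two values of $\eta$ in Theorem 4.2 give parts (a) and (c).

For part (b), apply Theorem 4.5 and let the server choose the prior with the smaller $\bar T$. Since $|r_i-T|\le2e^K$, its excess risk is at most

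$$\sum_{u=0}^1\mathbb E\big|\mathcal L^S(P_u)-\bar T(P_u)\big|\le2\Big(\varepsilon+\frac{2e^K}{\sqrt n}\Big).$$

This is at most $1/4$ for all $n\ge1024\,e^{2K}$, and $K=e^{O(1+\kappa)}$. ∎
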